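# THE EM ALGORITHM FOR ITAKURA-SAITO NMF CAN MISS EVERY STATIONARY POINT WHEN THE E-STEP IS REFRESHED BETWEEN THE FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that the convergence of expectation maximization (EM) for nonnegative matrix factorization with Itakura-Saito divergence depends on when the E-step is performed. Suppose that it precedes the update of each factor. Then, for every inner dimension $K\ge6$ and suitable matrix sizes, there is a nonempty open set of positive data and initial values for which the normalized factors circle forever. None of their limit points is stationary, although the objective decreases and the product of the factors converges. If instead the two factors of each component share one E-step, the normalized factors converge to a stationary point for all positive data and initial values.

## 1. INTRODUCTION

Nonnegative matrix factorization (NMF) with Itakura-Saito (IS) divergence, the case $\beta=0$ of the β-divergence, is a standard model for separating audio sources [2]. It can be fitted by multiplicative updates [1, 4] or by EM [2, 3]. Nakano et al. [1] take EM as the benchmark for reliability: they regard its convergence to a stationary point as guaranteed, and design faster multiplicative updates that also decrease the objective.

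The classical theorems for EM [5] and its conditional variants [6] do not provide this guarantee, because they concern limit points in the interior of the parameter space. NMF solutions typically contain zeros, as Finesso and Spreij [7] pointed out for the Kullback-Leibler (KL) divergence. Boundary behavior is also a central difficulty for the related mirror descent methods [8, 9].

The EM equations in [1] do not say whether the posterior statistics are recomputed between the updates of the two factors. Recomputing them gives a multicycle algorithm in the sense of [6]. In the KL case, it is the schedule that yields the classical multiplicative algorithm. The extra E-step looks harmless, since it makes the auxiliary function tight again.

This paper proves that the extra E-step can destroy convergence. Our main result (Theorem 1) is that, for $K\ge6$, the algorithm can wind forever around a closed curve of non-stationary points. Its complement (Theorem 2) is that, for positive data and initial values, the normalized factors always converge to a stationary point when that E-step is omitted.

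The closest earlier counterexamples that we know are those of Boyles [10], who prescribed generalized EM steps that wind around a circle, and Powell [11], who constructed functions on which coordinate descent cycles. In Theorem 1 the objective is a standard analytic likelihood, every update is the unique minimizer of the EM bound over its block, and the failure survives perturbation of the data and the initial values. The proof of Theorem 2 adapts ideas of Kurdyka, Mostowski and Parusiński [12].

Section 2 fixes the notation and Section 3 describes the algorithms. Section 4 constructs the counterexample, and Section 5 proves convergence with a shared E-step.

## 2. NONNEGATIVE MATRIX FACTORIZATION WITH IS DIVERGENCE

Let $\mathbf Y$ be an $\Omega\times T$ matrix with positive entries. We seek nonnegative matrices $\mathbf H$ and $\mathbf U$, of sizes $\Omega\times K$ and $K\times T$, that minimize

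$$\mathcal J=\sum_{\omega,t}\Big(\frac{Y_{\omega t}}{X_{\omega t}}-\log\frac{Y_{\omega t}}{X_{\omega t}}-1\Big),\qquad \mathbf X=\mathbf{HU}.\tag{1}$$

We write $H_k$ for the $k$-th column of $\mathbf H$, $U_k$ for the $k$-th row of $\mathbf U$, and $Z_{\omega tk}=H_{\omega k}U_{kt}$ for the components. Up to constants, the partial derivatives of $\mathcal J$ are the *slopes*

$$\mathbf S^H=\frac{\mathbf{GU}^\top}{T},\qquad \mathbf S^U=\frac{\mathbf H^\top\mathbf G}{\Omega},\qquad G_{\omega t}=\frac{X_{\omega t}-Y_{\omega t}}{X_{\omega t}^2}.\tag{2}$$

A pair is *stationary* if it satisfies the Karush-Kuhn-Tucker conditions

$$\mathbf S^H\ge0,\quad \mathbf S^U\ge0,\quad \mathbf H\odot\mathbf S^H=0,\quad \mathbf U\odot\mathbf S^U=0,\tag{3}$$

where $\odot$ is the entrywise product. The rescaling $(H_k,U_k)\mapsto(H_k/c,cU_k)$, $c>0$, preserves Eq. (1) and Eq. (3) and commutes with all the algorithms below. The *normalized factors* are obtained by rescaling each $U_k$ to have sum one.

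## 3. CONVENTIONAL ALGORITHMS

### 3.1. Multiplicative algorithms

For $\beta=0$, the update of [1] is

$$H_{\omega k}\leftarrow H_{\omega k}\left(\frac{\sum_tY_{\omega t}X_{\omega t}^{-2}U_{kt}}{\sum_tX_{\omega t}^{-1}U_{kt}}\right)^{1/2},\tag{4}$$

and similarly for $\mathbf U$. A small entry with a positive slope decays geometrically under this update. Under EM it decays like $1/n$, where $n$ counts the iterations, so its cumulative effect on the other entries can be infinite. Our counterexample exploits this effect.

### 3.2. EM-based algorithms

In the model of [2, 3], $Y_{\omega t}$ is the power of a sum of independent centered complex Gaussian variables with variances $Z_{\omega tk}$. With $\lambda_{\omega tk}=Z_{\omega tk}/X_{\omega t}$, the E-step computes their posterior powers

$$P_{\omega tk}=\lambda_{\omega tk}^2Y_{\omega t}+\lambda_{\omega tk}(X_{\omega t}-Z_{\omega tk})=Z_{\omega tk}(1-Z_{\omega tk}G_{\omega t})>0.\tag{5}$$

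The factors are updated, in this order, by

$$H_{\omega k}\leftarrow\frac1T\sum_t\frac{P_{\omega tk}}{U_{kt}},\qquad U_{kt}\leftarrow\frac1\Omega\sum_\omega\frac{P_{\omega tk}}{H_{\omega k}}.\tag{6}$$

These are Eqs. (18)–(21) of [1], with $\mathbf Y$ denoting power. We distinguish three schedules.

- **Refreshed:** an E-step precedes each of the two updates.
- **Shared:** one E-step serves both updates.
- **SAGE** (space-alternating generalized EM [2]): for $k=1,\dots,K$ in turn, one E-step serves the updates of $H_k$ and $U_k$.

The refreshed schedule reads

$$\mathbf H\leftarrow\mathbf H\odot(1-\mathbf H\odot\mathbf S^H),\qquad \mathbf U\leftarrow\mathbf U\odot(1-\mathbf U\odot\mathbf S^U),\tag{7}$$

with $\mathbf S^U$ evaluated at the new $\mathbf H$.

The standard EM inequality states that, for every positive array $Z'$,

$$\mathcal J(Z')-\mathcal J(Z)\le\sum_{\omega,t,k}\Big(\log\frac{Z'_{\omega tk}}{Z_{\omega tk}}+\frac{P_{\omega tk}}{Z'_{\omega tk}}-\frac{P_{\omega tk}}{Z_{\omega tk}}\Big).\tag{8}$$

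When Eq. (6) multiplies an entry of $\mathbf H$ or $\mathbf U$ by $r$, it lowers this bound by $T(r-1-\log r)$ or $\Omega(r-1-\log r)$, respectively. Thus $\mathcal J$ is non-increasing under every schedule, and the $X_{\omega t}$ stay in a compact subset of $(0,\infty)$.

## 4. NON-CONVERGENCE WITH A REFRESHED E-STEP

**Theorem 1.** *Let $K\ge6$. There exist $\Omega$, $T$ and a nonempty open set of positive triples $(\mathbf Y,\mathbf H,\mathbf U)$ for which the refreshed schedule, started at $(\mathbf H,\mathbf U)$, behaves as follows. The product of the factors converges. The limit points of the normalized factors form a simple closed curve, and none of them is stationary.*

Lemma 1 shows that, near a family of factorizations with a common product, the algorithm follows a differential equation in the time $\log n$. Lemmas 2 and 3 give this equation a cycle on which some slope is always negative. We then construct data that realize the equation.

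A *stable cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers have modulus less than one. It persists under $C^1$-small perturbations of the vector field, and moves continuously in the $C^2$ topology.

### 4.1. The reduced system

Let $\mathbf H^\circ,\mathbf U^\circ\ge0$ have rank $K$ and a positive product $\mathbf X^\circ$. Assume that, for $i=1,2,3$,

$$H^\circ_{\omega i}=0\Rightarrow H^\circ_{\omega4}=0,\qquad U^\circ_{4t}=0\Rightarrow U^\circ_{it}=0.\tag{9}$$

For $s\in\mathbb R^3$ put

$$U_4(s)=U_4^\circ+\sum_{i\le3}s_iU_i^\circ,\qquad H_i(s)=H_i^\circ-s_iH_4^\circ\quad(i\le3),\tag{10}$$

leaving the other $H_k$ and $U_k$ unchanged. The factors $e^{-\gamma_k}H_k(s)$ and $e^{\gamma_k}U_k(s)$, with $\gamma\in\mathbb R^K$, form a family $\mathcal M$ with constant product $\mathbf X^\circ$. By Eq. (9), the zero entries remain zero. We call these positions *null* and the others *free*. We restrict $s$ to a closed ball $\mathcal B$ around $0$ on which the free entries remain positive.

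Assume that the slopes vanish at the free positions of $(\mathbf H^\circ,\mathbf U^\circ)$. Under Eq. (10), the only slopes that change are

$$S^H_{\omega4}(s)=S^H_{\omega4}+\sum_{i\le3}s_iS^H_{\omega i},\qquad S^U_{it}(s)=S^U_{it}-s_iS^U_{4t}\quad(i\le3).\tag{11}$$

By Eq. (9), the free slopes therefore vanish on all of $\mathcal M$. The slope at a null position $j$ has the form $e^{\chi_j\cdot\gamma}S_j(s)$. Here $\chi_j=e_k$ for a position in $H_k$ and $\chi_j=-e_k$ for a position in $U_k$, where $e_k$ is the $k$-th unit vector.

Give the positions of $\mathbf H$ the weight $m_j=1/\Omega$ and those of $\mathbf U$ the weight $m_j=1/T$. Let $u$ collect the logarithms of the free entries, and let $D$ be the diagonal matrix of their weights. Let $A(s)$ be the Hessian of $\mathcal J/(\Omega T)$ in $u$ at a point of $\mathcal M$. We assume the following.

**(N)** For $s\in\mathcal B$, the matrix $A$ is positive semidefinite, its kernel is the tangent space of $\mathcal M$, and $2D-\operatorname{diag}(A_{HH},A_{UU})$ is positive definite.

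Put

$$M=D+\begin{pmatrix}0&0\\A_{UH}&0\end{pmatrix},$$

so that $M+M^\top-A$ is positive definite. Let $Q(s)$ be the restriction of the bilinear form $M$ to the tangent space, in the coordinates $(\gamma,s)$. It is positive definite by (N). It is also symmetric, because tangent vectors $\xi$ satisfy $A_{UH}\xi_H=-A_{UU}\xi_U$. When $\mathbf Y=\mathbf X^\circ$, this identity gives

$$Q=\sum\mu_\omega(d\log H_{\omega k})^2+\sum\nu_t(d\log U_{kt})^2-\sum_{\omega,t}\mu_\omega\nu_t\frac{(\mathbf H\,d\mathbf U)_{\omega t}^2}{X_{\omega t}^2},\tag{12}$$

where $\mu_\omega=1/\Omega$, $\nu_t=1/T$, and the first two sums run over the free positions.

The *reduced system* has one variable $v_j>0$ for each null position:

$$Q(s)\begin{pmatrix}\dot\gamma\\ \dot s\end{pmatrix}=-\sum_j\frac{m_j}{v_j}\begin{pmatrix}S_j(s)\chi_j\\ \nabla S_j(s)\end{pmatrix},\qquad \dot v_j=S_j(s)-(1+\chi_j\cdot\dot\gamma)v_j.\tag{13}$$

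It is an autonomous system in $(s,v)$.

**Lemma 1.** *Assume (N), and suppose that Eq. (13) has a stable cycle $\mathcal O$ with $s\in\operatorname{int}\mathcal B$ and $v>0$. Then, for a nonempty open set of positive initial values, the limit points of the normalized iterates of Eq. (7) are exactly the normalizations of $(\mathbf H(s),\mathbf U(s))$ with $(s,v)\in\mathcal O$.*

*Proof of Lemma 1.* Let $\mathcal N_s=\{y:\xi^\top My=0\text{ for all tangent }\xi\}$. Since $Q$ is invertible, this is a complement of the tangent space. It contains the range of $M^{-1}A$. With $\delta=M^{-1}Ay$, we have the classical splitting identity

$$(y-\delta)^\top A(y-\delta)=y^\top Ay-\delta^\top(M+M^\top-A)\delta.$$

Hence $I-M^{-1}A$ contracts $\mathcal N_s$ in the $A$-norm, by a factor $\vartheta<1$ that is uniform on $\mathcal B$.

Write $u=u(\gamma,s)+y$, with $y\in\mathcal N_s$ expressed in a smooth $A$-orthonormal frame. At iteration $n$, write the null entries as $\zeta_j=e^{-\chi_j\cdot\gamma}/(nv_j)$. We may start counting at a large $n_0$. By scale invariance, we may also take $\gamma=0$ when estimating a single step.

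The map (7) is smooth in $(u,\zeta)$ near $\mathcal M$ and fixes $\mathcal M$ pointwise. It changes $\zeta$ by $O(|\zeta|^2)$. Taylor expansion of its two halves gives

$$M\Delta u=-Ay-\sum_jm_j\zeta_j\nabla_uS_j+O(|y|^2+|\zeta|^2),$$

where $\nabla_uS_j$ is the gradient of the slope at position $j$. The block $A_{UH}$ appears because the second half uses the new $\mathbf H$.

As long as $(s,v)$ stays in a small compact neighborhood of $\mathcal O$, the component along $\mathcal N_s$ gives

$$|y_{n+1}|\le\vartheta|y_n|+C(|y_n|^2+1/n).$$

If $|y_{n_0}|<1/n_0$, induction yields $|y_n|\le C'/n$, with $C'$ independent of the large $n_0$.

Pairing the expansion with tangent vectors removes $Ay$ and gives $\Delta(\gamma,s)=(\dot\gamma,\dot s)/n+O(n^{-2})$. Taking reciprocals of the null entries in Eq. (7) gives

$$(n+1)v_{j,n+1}=e^{-\chi_j\cdot\Delta\gamma}\big(nv_{j,n}+S_j(s_n)+O(1/n)\big).$$

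Consequently,

$$\Delta(s,v)=(\dot s,\dot v)/n+O(n^{-2}).\tag{14}$$

Let $\phi_\tau$ be the flow of Eq. (13), and put $\Lambda=\int_0^{\tau_0}\operatorname{dist}^2(\phi_\tau(\cdot),\mathcal O)\,d\tau$ with $\tau_0$ large. Near $\mathcal O$, this function is smooth, is comparable to the squared distance from $\mathcal O$, and satisfies $\dot\Lambda\le-c\Lambda$. By Eq. (14),

$$\Lambda_{n+1}\le(1-c/n)\Lambda_n+Cn^{-2}.$$

For small $\Lambda_{n_0}$ and large $n_0$, the iterates therefore stay in the neighborhood, and $\Lambda_n\to0$. Their phase on $\mathcal O$ advances by $(1+o(1))/n$ per step, so every point of $\mathcal O$ is a limit point. The conditions imposed on the initial value are open. □

### 4.2. Construction of a cycle

Call a closed curve in $\mathbb R^3$ *exposed* if each of its points is the unique minimizer, on the curve, of a linear function with positive coefficients. From now on, $\mathcal B$ is any ball around $0$ of radius at most $1/10$.

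**Lemma 2.** *Let $\hat Q$ be a smooth field of symmetric positive definite matrices on $\mathcal B$, and let $\Theta$ be a smooth vector field with $\operatorname{curl}\Theta\not\equiv0$. There is a finite sum*

$$V(s)=\sum_t\varpi_t\log(1+p_t\cdot s),\qquad \varpi_t\in\mathbb R,\quad p_t\in[1,2]^3,$$

*such that $\hat Q\dot s=\Theta-\nabla V$ has a stable cycle in $\operatorname{int}\mathcal B$. This cycle and all curves sufficiently $C^2$-close to it are exposed.*

*Proof of Lemma 2.* Choose a positive vector $\mathbf n$ and an interior point $o$ with $\mathbf n\cdot\operatorname{curl}\Theta(o)\ne0$. By Stokes' theorem, $\Theta$ has positive circulation around a suitably oriented small circle $\mathcal C$ with center $o$ and normal $\mathbf n$.

Let $\tau$ be the $\hat Q$-unit tangent of $\mathcal C$. For a suitable constant $c>0$, the field $\Theta-c\hat Q\tau$ has zero circulation. It therefore agrees on $\mathcal C$ with the gradient of a smooth function $V_0$: integrate its tangential part and extend linearly in the normal directions.

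Take a smooth $V$ equal to $V_0+N\operatorname{dist}^2(\cdot,\mathcal C)$ near $\mathcal C$. Then $\mathcal C$ is a periodic orbit with velocity $c\tau$. For a solution of the variational equation, the component $\xi$ that is $\hat Q$-orthogonal to $\tau$ satisfies

$$(\xi^\top\hat Q\xi)^{\displaystyle\cdot}\le(C-c'N)|\xi|^2,$$

with $C,c'>0$ independent of $N$. Thus the cycle is stable for large $N$.

Next, let $s_*\in\mathcal C$ have angle $\theta_*$, and put $p=N'\mathbf n-(s_*-o)$. This vector is positive for large $N'$. On $\mathcal C$, the function $p\cdot s$ is a constant minus a positive multiple of $\cos(\theta-\theta_*)$. For a $C^2$-close curve, subtract from $p$ its small component along the tangent at $\theta_*$. The resulting function of $\theta$ is $C^2$-close to the previous one and is critical at $\theta_*$, so $\theta_*$ is still its unique minimizer. This holds uniformly in $\theta_*$. Hence all curves near $\mathcal C$ are exposed.

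It remains to approximate $V$ in $C^2(\mathcal B)$, up to a constant. A continuous linear functional that annihilates $\log(1+p\cdot s)$ for all $p\in[1,2]^3$ does so for all $p\in(-1,3)^3$, by analyticity. Differentiating at $p=0$ shows that it annihilates every nonconstant monomial. Since polynomials are dense, the Hahn-Banach theorem gives the approximation. □

A *design* is a finite list of row types and column types. A row type consists of a row of $\mathbf H^\circ$, a prescribed slope vector supported on its zeros, and a weight $\mu_\omega\ge0$. Column types are defined in the same way, and $\sum\mu_\omega=\sum\nu_t=1$.

A design defines a system through Eqs. (11)–(13), where $m_j$ is the weight of the type containing position $j$. Multiplying a slope vector by a positive constant only rescales the corresponding $v_j$.

**Lemma 3.** *There is a design whose system has a stable cycle on which*

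$$s\in\operatorname{int}\mathcal B,\qquad v>0,\qquad\max_k|\dot\gamma_k|<1,\qquad\min_jS_j(s)<0.\tag{15}$$

*The cycle projects to a smoothly embedded closed curve in $s$. The columns of the design are positive, and its rows have zero sets $\emptyset$, $\{4\}$ or $\{1,2,3,4\}$.*

*Proof of Lemma 3.* Take columns $(p_t,1,\dots,1)^\top$, with $p_t\in[1,2]^3$ spanning $\mathbb R^3$ and weights $\nu_t>0$. Write $\langle\cdot\rangle$ for the weighted average over $t$, and put

$$\ell_t=1+p_t\cdot s,\qquad F(s)=\langle\log\ell\rangle.$$

For small $\varepsilon,\sigma>0$ and real numbers $\varpi_t$ with sum $\bar\varpi$, take the following rows.

| Row | Slope vector | Weight |
|---|---|---|
| $(1,1,1,\varepsilon,1,\dots,1)$ | $0$ | $1-2\sigma$ |
| $(1,1,1,0,1,\dots,1)$ | $e_4$ | $\sigma(1-\varepsilon\bar\varpi)$ |
| $(0,0,0,0,1,\dots,1)$, one for each $t$ | $(p_t,1,0,\dots,0)$ | $\sigma(\nu_t+\varepsilon\varpi_t)$ |

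*Step 1: the slow system.* Substitute $v_j=S_j(s)$ in the first part of Eq. (13), divide by $\sigma$, and let $\sigma\to0$. In the rescaled time we obtain

$$Q\begin{pmatrix}\dot\gamma\\ \dot s\end{pmatrix}=-\begin{pmatrix}\chi\\ \nabla F+\varepsilon\nabla V\end{pmatrix},\qquad \chi=(1+\varepsilon\bar\varpi)(e_1+e_2+e_3)+2e_4,\tag{16}$$

where $V=\sum_t\varpi_t\log\ell_t$. Only the first row now contributes to Eq. (12), so

$$\begin{aligned}Q={}&\sum_{i\le3}\Big(d\gamma_i+\frac{\varepsilon\,ds_i}{1-\varepsilon s_i}\Big)^2+\sum_{k\ge4}d\gamma_k^2+\sum_{k\ne4}d\gamma_k^2\\&+\Big\langle\Big(d\gamma_4+\frac{p\cdot ds}{\ell}\Big)^2\Big\rangle-\Big\langle\Big(\lambda\cdot d\gamma+\frac{\varepsilon\,p\cdot ds}{X}\Big)^2\Big\rangle.\end{aligned}$$

Here $X=|p|_1+K-4+\varepsilon$. The shares are $\lambda_i=(1-\varepsilon s_i)p_i/X$ for $i\le3$, $\lambda_4=\varepsilon\ell/X$, and $\lambda_k=1/X$ for $k\ge5$.

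This form extends smoothly to $\varepsilon=0$. There, Jensen's inequality bounds it below by $|d\gamma|^2+\langle(d\gamma_4+p\cdot ds/\ell)^2\rangle$, which is positive definite.

Let $\hat Q=Q_{ss}-Q_{s\gamma}Q_{\gamma\gamma}^{-1}Q_{\gamma s}$ and $a=Q_{\gamma\gamma}^{-1}\chi$, where $Q_{\gamma\gamma}=2I-\langle\lambda\lambda^\top\rangle$. Eliminating $\dot\gamma$ from Eq. (16) gives

$$\hat Q\dot s=Q_{s\gamma}a-\nabla F-\varepsilon\nabla V.$$

Use a superscript $0$ for values at $\varepsilon=0$. Both $\lambda^0$ and $a^0$ are independent of $s$, and the Neumann series gives $a^0\ge\chi^0/2$. The fourth equation for $a$ is $2a_4-\langle\lambda_4\,(\lambda\cdot a)\rangle=2$. Hence

$$a_4=1+\varepsilon(b_0+b\cdot s)+O(\varepsilon^2),\qquad b=\tfrac12\big\langle p\,(\lambda^0\cdot a^0)/X^0\big\rangle>0,$$

for a constant $b_0$. Moreover,

$$(Q_{s\gamma}a)_i=a_4\,\partial_iF+\frac{\varepsilon a_i}{1-\varepsilon s_i}-\varepsilon\big\langle p_i(\lambda\cdot a)/X\big\rangle.$$

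It follows that, for a constant vector $c_0$,

$$\hat Q^0\dot s=\varepsilon(\Theta-\nabla V)+O(\varepsilon^2),\qquad \Theta=(b_0+b\cdot s)\nabla F+c_0,\tag{17}$$

with the remainder measured in $C^1(\mathcal B)$. The fields $\hat Q^0$ and $\Theta$ depend only on the columns and their weights.

*Step 2: the cycle.* We have $\operatorname{curl}\Theta=b\times\nabla F$. The Hessian of $F$ is negative definite, so the image of $\nabla F$ is not contained in a line. Thus the curl is not identically zero.

Start with three columns whose $p_t$ are independent, and choose $V$ by Lemma 2. Add the vectors occurring in $V$ as further columns, with positive weights small enough to preserve the cycle. Set $\varpi_t=0$ for columns that do not occur in $V$. Then choose $\varepsilon$ so small that all $\nu_t+\varepsilon\varpi_t$ and $1-\varepsilon\bar\varpi$ are positive, and that the cycle persists in Eq. (17).

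At $\sigma=0$, Eq. (13) reads $\dot s=0$, $\dot v_j=S_j(s)-v_j$. Fenichel's theorem [13] states that such a compact, normally attracting graph of equilibria persists for small $\sigma$ as an exponentially attracting, locally invariant graph. The vector field on this graph, divided by $\sigma$, converges in $C^1$ to that of the slow system.

For small $\sigma$, Eq. (13) therefore has a stable cycle with $v>0$ and $|\dot\gamma_k|<1$. Its projection to $s$ is embedded and exposed.

*Step 3: negative slopes.* Fix a point $s_*$ of the projected cycle, and let $p>0$ expose it. Add a row $(0,0,0,0,1,\dots,1)$ with slope vector $(p,\alpha,0,\dots,0)$ and weight zero. This row does not affect the existing variables. Each of its own variables satisfies a contracting linear equation, whose periodic solution is

$$v_j(\tau)=\int_{-\infty}^{\tau}\exp\Big(-\int_{\tau'}^{\tau}(1+\chi_j\cdot\dot\gamma)\Big)S_j(s(\tau'))\,d\tau'.\tag{18}$$

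The first three slopes are positive constants. The fourth is $\alpha+p\cdot s$. For $\alpha=-p\cdot s_*$, it is nonnegative on the cycle and not identically zero, so Eq. (18) has a positive minimum.

Now decrease $\alpha$ slightly. Then $v_j$ remains positive, while the slope becomes negative near $s_*$. By compactness, finitely many such rows supply a negative slope at every point of the cycle. □

The curl in Step 2 comes from the last term of Eq. (12), which records the reaction of the second E-step to the update of $\mathbf H$. Step 3 shows why negative slopes do not make the small entries escape: these entries respond to an average of past slopes, and that average stays positive.

### 4.3. Construction of the data

*Proof of Theorem 1.* We first add types that make the slopes consistent and remove unwanted degrees of freedom. Put

$$R_m=\begin{cases}\{m,4\}&(m\le3)\\ \{m\}&(m\ge4),\end{cases}\qquad C_l=\begin{cases}\{1,2,3,4\}&(l=4)\\ \{l\}&(l\ne4).\end{cases}$$

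Let $\mathcal P$ be the set of pairs $(l,m)$ with $l\notin R_m$, or equivalently $m\notin C_l$. These are all off-diagonal pairs except $(4,1)$, $(4,2)$ and $(4,3)$. Writing $\mathbf 1_R$ for an indicator vector, introduce for each $(l,m)\in\mathcal P$:

- a row $e_l+\kappa\mathbf 1_{R_m^c}$ with slope vector $e_m+\kappa\mathbf 1_{R_m}$;
- a column $e_m+\kappa\mathbf 1_{C_l^c}$ with slope vector $e_l+\kappa\mathbf 1_{C_l}$.

For every type, old or new, the $K\times K$ matrix (row)$\otimes$(slope) or (slope)$\otimes$(column) is supported on $\mathcal P$. As $\kappa\to0$, the matrices of the new rows tend to the standard basis of $\mathbb R^{\mathcal P}$, and so do those of the new columns. Fix $\kappa>0$ so small that:

1. both families are bases in which $\mathbf 1_{\mathcal P}$ has positive coordinates;
2. the new rows span $\mathbb R^K$, and so do the new columns;
3. for each $m$, the new rows with zero set $R_m$ span the coordinate subspace indexed by $R_m^c$.

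Choose $\mathcal B$ so small that the free entries and null slopes of these types stay positive on it. Apply Lemma 3 and add the new types with weight zero. By Eq. (18), there is still a stable cycle satisfying Eq. (15).

All types satisfy Eq. (9). Since $K\ge6$, the zero sets of a row and a column never cover $\{1,\dots,K\}$, so $\mathbf X^\circ>0$.

*Actual matrices.* Perturb all weights to positive rational numbers, preserving the cycle and Eq. (15). Repeat each type in proportion to its weight. This defines $\Omega$, $T$, $\mathbf H^\circ$ and $\mathbf U^\circ$.

Repetition creates several copies of each $v_j$. The difference $w$ of two copies satisfies $\dot w=-(1+\chi_j\cdot\dot\gamma)w$, so the cycle remains stable.

*The data.* Multiply the slope vectors from Lemma 3 by a sufficiently small positive constant. By property 1, we can then multiply each new slope vector by a positive constant so that

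$$\mathbf H^{\circ\top}\mathbf S^H/\Omega=\mathbf S^U\mathbf U^{\circ\top}/T=\mathbf 1_{\mathcal P}.$$

Put $\mathbf H^\#=\Omega\mathbf H^\circ(\mathbf H^{\circ\top}\mathbf H^\circ)^{-1}$ and $\mathbf U^\#=T(\mathbf U^\circ\mathbf U^{\circ\top})^{-1}\mathbf U^\circ$. Define

$$\mathbf G^\circ=\mathbf S^H\mathbf U^\#+\mathbf H^\#\mathbf S^U-\mathbf H^\#\mathbf 1_{\mathcal P}\mathbf U^\#,\qquad \mathbf Y=\mathbf X^\circ-\eta\,\mathbf X^\circ\odot\mathbf X^\circ\odot\mathbf G^\circ.$$

For small $\eta>0$, the matrix $\mathbf Y$ is positive. Substitution in Eq. (2) shows that the true slopes are $\eta$ times the prescribed ones. The true $Q$ differs from Eq. (12) by $O(\eta)$ in $C^1$. After rescaling $v$, the true reduced system therefore has a stable cycle satisfying Eq. (15).

*Condition (N).* At $\eta=0$, the form $A$ is the mean of $(d\mathbf H\,\mathbf U+\mathbf H\,d\mathbf U)_{\omega t}^2/X_{\omega t}^2$. Jensen's inequality gives $\operatorname{diag}(A_{HH},A_{UU})\preceq D$.

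Both factors have rank $K$, so a vector in the kernel of $A$ has the form $d\mathbf H=-\mathbf HE$, $d\mathbf U=E\mathbf U$ for a $K\times K$ matrix $E$. It must vanish at the null positions. Property 3, which is preserved by Eq. (10), then forces $E_{lm}=0$ on $\mathcal P$. The remaining matrices $E$ give exactly the tangent space of $\mathcal M$.

For $\eta>0$, this tangent space still lies in the kernel, because the free slopes vanish along $\mathcal M$. Hence (N) holds for small $\eta$, by continuity and compactness.

*Conclusion.* Lemma 1 now applies. All limit points have product $\mathbf X^\circ$. They form a simple closed curve, because the normalized $U_4(s)$ determines $s$. Each has a negative slope by Eq. (15), and so violates Eq. (3).

Finally, perturb $\mathbf Y$. By (N) and the implicit function theorem, $\mathcal J$ has a nearby critical point on a slice transverse to $\mathcal M$ in the free variables. The objective is invariant under rescaling and under Eq. (10), so all free slopes vanish at this point.

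The family $\mathcal M$, the reduced system and its cycle thus vary smoothly with $\mathbf Y$. Both (N) and Eq. (15) persist, and the constants in Lemma 1 can be chosen uniformly. This gives an open set of triples. □

## 5. CONVERGENCE WITH A SHARED E-STEP

**Theorem 2.** *For every $K$, every positive $\mathbf Y$ and every positive initial value, the normalized factors of the shared schedule converge to a stationary point. The same holds for SAGE.*

Lemma 4 shows that these schedules take nearly exact gradient steps in the directions of vanishing entries. Lemma 5 supplies gradient inequalities, and Lemma 6 removes the diverging directions one at a time. The use of characteristic exponents, division by a monomial and a corrected control function follows [12]. The finite-length argument is that of Łojasiewicz, also recalled there.

The notation of Section 4 is no longer in force. Let $q=\log Z$, which lies in the space $\mathcal V$ of arrays of the form $a_{\omega k}+b_{kt}$, with the standard inner product. Write $f(q)=\mathcal J$. For the iterates $q_n$, put

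$$z_n=e^{q_n},\qquad\delta_n=q_{n+1}-q_n,\qquad A_n=\nabla^2f(q_n).$$

Derivatives are taken in $\mathcal V$. Estimates hold for large $n$, and we often omit this index.

**Lemma 4.** *We have $|\delta_n|^2\le C(f(q_n)-f(q_{n+1}))$. Moreover, there are linear maps $M_n$ on $\mathcal V$ such that, for all $v\in\mathcal V$,*

$$M\delta=-\nabla f,\qquad\langle v,(M-A/2)v\rangle\ge|v|^2/4,\tag{19}$$

$$|(M-I)v|+|(M-I)^\top v|+|Av|\le C(|z\odot v|+|\delta||v|).\tag{20}$$

*Proof of Lemma 4.* The update ratios lie in a compact subset of $(0,\infty)$. The first claim thus follows from Eq. (8), and the ratios tend to one.

Fix $k$, and put $E_{\omega t}=Z_{\omega tk}G_{\omega t}$ at its E-step. A dot in a subscript denotes an average. The $k$-th block of the gradient at that moment is $g_{\omega t}=E_{\omega\cdot}+E_{\cdot t}-E_{\cdot\cdot}$. The update ratios are

$$1-E_{\omega\cdot}\qquad\text{and}\qquad\frac1\Omega\sum_\omega\frac{1-E_{\omega t}}{1-E_{\omega\cdot}}.$$

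Hence $g\to0$. Expanding the logarithms of these ratios gives

$$\delta^{(k)}=-g-Ng+O(|g|^2),\qquad (Nv)_{\omega t}=\frac1\Omega\sum_{\omega'}E_{\omega't}v_{\omega'\cdot}.\tag{21}$$

The row averages of $Ng$ are $O(|g|^2)$, so $N^2g=O(|g|^2)$. It follows that $|g|=O(|\delta^{(k)}|)$ and $(I-N)\delta^{(k)}=-g+O(|\delta|^2)$.

We have $\langle w,Nv\rangle=\sum E_{\omega t}v_{\omega\cdot}w_{\cdot t}$. All row and column sums of $E$ are $O(|g|)$, and $v_{\omega t}=v_{\omega\cdot}+v_{\cdot t}-v_{\cdot\cdot}$. Therefore, up to $O(|g||v||w|)$, this form equals each of

$$\sum E_{\omega t}v_{\omega t}w_{\cdot t}\qquad\text{and}\qquad\sum E_{\omega t}v_{\omega\cdot}w_{\omega t}.$$

This bounds $N$ and $N^\top$ as required in Eq. (20). In the same way, $\sum E_{\omega t}v_{\omega t}^2=2\langle v,Nv\rangle+o(|v|^2)$.

Let $N$ now act on all components. The second-order part of Eq. (8) gives

$$\langle v,Av\rangle\le|v|^2-2\langle v,Nv\rangle+o(|v|^2).$$

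Hence $\langle v,(I-N-A/2)v\rangle\ge(1/2-o(1))|v|^2$. Direct differentiation shows that the component blocks of $A$ satisfy $|A_{kl}v^{(l)}|\le C|z^{(l)}\odot v^{(l)}|$.

For the shared schedule, take $M=I-N$. For SAGE, the gradient is evaluated after the earlier components have moved, so add the blocks $A_{kl}$ with $l<k$. The quadratic form of $M-A/2$ is then the sum over $k$ of the preceding form at $v^{(k)}$.

In both cases $M\delta=-\nabla f+O(|\delta|^2)$. A rank-one correction of norm $O(|\delta|)$ removes the remainder. □

Call a smooth function on $\{q:f(q)<f(q_0)+1\}$ *tame* if, as a function of $z=e^q$, it is definable in the o-minimal structure $\mathbb R_{\rm an}$. Both $f$ and $e^{\langle p,q\rangle}$, for rational $p$, are tame. We use the following facts [14].

- Definability is preserved by first-order constructions, including differentiation and infima.
- A definable family of nonempty sets has a definable selection.
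- An $\mathbb R_{\rm an}$-definable function of $t\downarrow0$ has a convergent Puiseux expansion.
- The larger structure $\mathbb R_{\rm an,exp}$ is o-minimal, so its countable definable sets are finite.

Let $W\subset\mathcal V$ be a subspace spanned by rational vectors, with orthogonal projection $P_W$ and orthogonal complement $L$ in $\mathcal V$. For a tame $\Phi$, put $x=P_Wq$ and, where $\Phi>0$, put $\ell=-\log\Phi$ and $\xi=\nabla_W\log\Phi$. Define

$$\mathcal X=\{q:0<\Phi<1,\ |\nabla_L\log\Phi|\le\Phi^{1/2}(1+|\xi|)\}.$$

**Lemma 5.** *The following hold as $\ell\to\infty$ in $\mathcal X$.*

*(i) $|\xi|$ is bounded away from zero.*

*(ii) $\langle\xi,x\rangle+\ell=o\big((1+|\xi|)(|x|+\ell)\big)$.*

*(iii) For each rational $b\in W$, there is $\kappa\in(0,1/2]$ such that $|x-\ell b|\le\kappa\ell$ implies $|\langle\xi,b\rangle+1|\le\Phi^\kappa(1+|\xi|)$.*

*(iv) Let $\mathcal E$ be the set of $p\ne0$ for which $\xi\to p$ and $x/\ell\to-p/|p|^2$ along some sequence. Then $\mathcal E$ is finite and consists of rational vectors.*

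*Proof of Lemma 5.* Put $\nu=(\xi,1)/|(\xi,1)|$. Consider a definable curve in $\mathcal X$ on which $\Phi\to0$ as $t\downarrow0$, and differentiate with respect to $-\log t$. By the Puiseux expansion, $q'$ has a rational limit and $\ell'$ has a positive rational limit. Moreover,

$$\langle\xi,x'\rangle+\ell'=-\langle\nabla_L\log\Phi,q'\rangle=o(1+|\xi|).$$

Thus

$$\lim\nu\ \perp\ \lim(x',\ell').\tag{22}$$

If (i) failed, definable selection would give a curve with $\xi\to0$, contradicting Eq. (22).

Suppose that $\nu\to\nu_*$ and $(x,\ell)/|(x,\ell)|\to a$ along a sequence. The condition that $(x,\ell)$ lie in a given narrow rational polyhedral cone around $a$ is definable. Selection gives a curve in that cone with $\nu\to\nu_*$. By Eq. (22), the cone contains a nonzero rational vector orthogonal to $\nu_*$. Shrinking the cone shows that $a$ lies in the span $S$ of the rational vectors orthogonal to $\nu_*$. This proves (ii).

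For $p\in\mathcal E$, the projection of $(0,1)$ onto $\nu_*^\perp$ is $(-p,|p|^2)/(1+|p|^2)$, a multiple of $a$. It is therefore also the projection of $(0,1)$ onto $S$, and is rational. Hence $p$ is rational. Since $\mathcal E$ is definable in $\mathbb R_{\rm an,exp}$, (iv) follows.

For (iii), let $m(t)$ be the infimum, over $q\in\mathcal X$ with $\Phi=t$, of

$$\max\big\{e^{\|x-\ell b\|_\infty},\ |\langle\nu,(b,1)\rangle|^{-1}\big\}.$$

This function is definable in $\mathbb R_{\rm an}$, with $+\infty$ allowed. If it were bounded near $0$, selection would give a curve with $(x',\ell')\to(b,1)$ that contradicts Eq. (22). Hence $m(t)\ge t^{-2\kappa}$ for small $t$ and some $\kappa>0$, which gives (iii). □

A *stage* consists of $W$ and $\Phi$ as above, with $\Phi_n=\Phi(q_n)\to0$, together with numbers $0<\gamma_n\le1$ and $0<\varepsilon_n\downarrow0$. With $u_n=\Delta x_n/\gamma_n$ and $\zeta_n=\nabla_W\Phi(q_n)$, we require:

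- **(S1)** $P_WMu=-\zeta+O(\varepsilon(1+|u|))$.
- **(S2)** $\Delta\Phi=\gamma\big[\langle\zeta,u\rangle+\frac12\langle u,Au\rangle+O(\varepsilon+(\varepsilon+|\delta|)|u|^2)\big]$.
- **(S3)** $|\nabla_L\Phi(q_n)|=O(\varepsilon(1+|\zeta|))$.
- **(S4)** $\gamma\varepsilon=O(-\Delta\varepsilon)$, $|x|=o(\log(1/\varepsilon))$ and $|\delta|=O(\varepsilon+|\Phi|^{1/2})$.
- **(S5)** For each coordinate $j$, either all vectors of $L$ vanish at $j$, or $z_j=O(\varepsilon)$.

By Lemma 4 and Taylor's formula, a first stage is given by $W=\mathcal V$, $\Phi=f-\lim f(q_n)$, $\gamma_n=1$ and $\varepsilon_n=2^{-n}$.

**Lemma 6.** *At any stage, either $x_n$ converges, or there is a rational $p\in W\setminus\{0\}$ such that $|x_n|\to\infty$, $x_n/|x_n|\to-p/|p|$, and $W'=W\cap p^\perp$ carries a stage.*

*Proof of Lemma 6. Step 1: the alternative.* By (S1), (S2) and Eq. (19), we have $\Delta\Phi\le\gamma(-c|u|^2+C\varepsilon)$ and $|\zeta|\le C(|u|+\varepsilon)$. Put $F=\Phi+\sqrt\varepsilon$. Then (S4) gives

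$$-\Delta F\ge c\gamma(|u|+\varepsilon^{1/4})^2,$$

so $F$ decreases to zero.

Take $\kappa$ from Lemma 5(iii) with $b=0$. Whenever $|x|\le\kappa\log(1/F)$, we have $|u|+\varepsilon^{1/4}\ge cF^{1-\kappa}$. This is immediate if $\Phi\le\sqrt\varepsilon$. Otherwise (S3) places $q_n$ in $\mathcal X$, and Lemma 5(iii) gives $|\zeta|\ge\Phi^{1-\kappa}/2$. At all such times, therefore,

$$|\Delta x_n|\le C(F_n^\kappa-F_{n+1}^\kappa).$$

If $|x_n|+1\le\kappa\log(1/F_n)$ at one sufficiently large $n$, induction keeps this estimate valid forever, and $x_n$ converges.

Otherwise $\log(1/F)=O(|x|)$ and $|x|\to\infty$. By (S4), $\varepsilon$ is then smaller than every power of $F$. Thus $\Phi\sim F>0$ and $q_n\in\mathcal X$.

Put $v=u/\Phi$ and $h=\gamma\Phi$, so that $\Delta x=hv$. Lemma 5(i) and (S1) give $c\le|\xi|\le C|v|$. Conditions (S1) and (S2) become

$$P_WMv=-\xi+O(\Phi^{1/2}|v|),\tag{23}$$

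$$\Delta\Phi/\Phi=h\big[\langle\xi,v\rangle+\tfrac12\langle v,Av\rangle+O(\Phi^{1/2}|v|^2)\big]\le-ch|v|^2.\tag{24}$$

In particular, $|\Delta x|\le C\Delta\ell$. Hence $\rho=\ell/|x|$ stays between two positive constants.

*Step 2: the direction.* Put $\hat x=x/|x|$. By (S4), (S5) and the boundedness of $z_j\log z_j$, the vector $z\odot x$ is bounded. By Eq. (20), the maps $M-I$, $(M-I)^\top$ and $A$ therefore send $\hat x$ to $o(1)$.

Write $v=\alpha\hat x+w$ with $w\perp\hat x$. Lemma 5(ii), Eq. (23) and Eq. (24) give

$$\alpha=\rho+o(|v|),\qquad\Delta\ell\ge h\big(\alpha^2+|w|^2/4-o(|v|^2)\big),\qquad\Delta|x|=h(\alpha+o(|v|)).$$

With $\tilde h=h/|x_{n+1}|\to0$, it follows that

$$\Delta\rho\ge\tilde h\big(|w|^2/5-o(1)\big),\qquad|\Delta\hat x|\le C\tilde h|w|.\tag{25}$$

Put $y=-\rho\hat x$. If $w\to0$ along a subsequence, Eq. (23) gives $\xi-y\to0$ there, so the limit points of $y$ along it lie in $\mathcal E$. Thus, for each $r>0$, the norm $|w|$ is bounded below at late times with $\operatorname{dist}(y,\mathcal E)\ge r$. At those times Eq. (25) yields

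$$\Delta\rho\ge c_r\big(|\Delta\hat x|+|\Delta x|/|x_{n+1}|\big).\tag{26}$$

The downward steps of $\rho$ tend to zero. Also, $\rho$ eventually increases on any closed interval that avoids the finite set $\{|p|:p\in\mathcal E\}$. It cannot cross such an interval downward infinitely often, so it converges.

Since $|x|\to\infty$, the series $\sum|\Delta x_n|/|x_{n+1}|$ diverges. By Eq. (26), $y$ returns infinitely often to distance less than $r$ from $\mathcal E$. The steps of $y$ tend to zero, and each late passage from distance $r$ to distance $2r$ raises $\rho$ by a fixed amount. There are therefore only finitely many such passages. As $\mathcal E$ is finite, $y$ converges to some $p\in\mathcal E$, and $x/\ell\to b=-p/|p|^2$.

*Step 3: the next stage.* Put $\varepsilon'=\Phi^\kappa$, with $\kappa>0$ sufficiently small. If $p_j\ne0$ and $L$ vanishes at $j$, then $q_j=x_j\sim b_j\ell$. Since $q_j$ is bounded above, $b_j<0$ and $z_j=O(\varepsilon')$. This proves (S5) for $L'=L+\mathbb Rp$. Also $|\delta|=O(\varepsilon')$, so $M-I$, $(M-I)^\top$ and $A$ send $p$ to $O(\varepsilon')$.

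Define $\Psi=\Phi e^{-\langle p,q\rangle}$, so that $\log\Psi_n=o(\ell_n)$. Put $\xi'=P_{W'}\xi=\nabla_{W'}\log\Psi$. Lemma 5(iii) and (S3) give

$$|\xi-p-\xi'|+|\nabla_{L'}\log\Psi|=O(\varepsilon'(1+|\xi'|)).\tag{27}$$

Write $v=-\alpha'p+v'$ with $v'\in W'$. The two components of Eq. (23) give

$$\alpha'=1+O(\varepsilon'(1+|v'|)),\qquad P_{W'}Mv'=-\xi'+O(\varepsilon'(1+|v'|)).\tag{28}$$

Now $\Psi_{n+1}/\Psi_n=(1+\Delta\Phi/\Phi)e^{-\langle p,\delta\rangle}$, where $-\langle p,\delta\rangle=h\alpha'|p|^2=O(\varepsilon')$. This exponent cancels the term $-h\alpha'|p|^2$ in Eq. (24), leaving

$$\Delta\Psi/\Psi=h\big[\langle\xi',v'\rangle+\tfrac12\langle v',Av'\rangle+O(\varepsilon'(1+|v'|^2))\big]\le h(-c|v'|^2+C\varepsilon').\tag{29}$$

By Eq. (24), $h\varepsilon'=O(-\Delta\varepsilon')$, which is summable. Hence $\Psi_n$ has a finite limit $\Psi_\infty\ge0$.

Suppose that $\Psi_\infty=0$. Since $\varepsilon'=o(\Psi^{1/2})$, Eq. (27) allows us to apply Lemma 5(i) to $(\Psi,W')$. With Eq. (28), this gives $|v'|\ge c$. Eq. (29) then gives $\Delta\log\Psi\le-c|\langle p,\delta\rangle|$. Summing yields $\log\Psi_n\le-c\ell_n+O(1)$, a contradiction. Thus $\Psi_\infty>0$.

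Take $\Phi'=\Psi-\Psi_\infty$ and $\gamma'=h/\Psi$. Then $u'=\Psi v'$ and $\zeta'=\Psi\xi'$. Conditions (S1), (S2) and (S3) follow from Eqs. (28), (29) and (27), respectively. Condition (S4) follows from $h\varepsilon'=O(-\Delta\varepsilon')$, $P_{W'}q=o(\ell)$ and $|\delta|=O(\varepsilon')$. □

*Proof of Theorem 2.* Each use of Lemma 6 lowers $\dim W$, so the process ends. We obtain

$$q_n=\sum_i\tau_{i,n}p_i+x_n,\qquad\tau_{i,n}\to-\infty,\qquad\tau_{i+1,n}=o(\tau_{i,n}),$$

with finitely many terms and $x_n$ convergent. Every linear function of $q_n$ therefore has a limit in $[-\infty,\infty]$.

Thus $Z$ converges, and all ratios of its entries have limits in $[0,\infty]$. It follows that $\hat H_k=H_k/|H_k|_1$, $\hat U_k=U_k/|U_k|_1$ and the normalized factors converge.

The equalities in Eq. (3) hold at the limit because $E_{\omega\cdot},E_{\cdot t}\to0$. For the inequalities, Eq. (21) gives

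$$\sum_t\delta_{\omega tk}=-\sum_tE_{\omega t}+O(|\delta|^2),\qquad\sum_\omega\delta_{\omega tk}=-\sum_\omega E_{\omega t}(1+E_{\omega\cdot})+O(|\delta|^2).$$

Suppose that $(\mathbf G\hat U_k^\top)_\omega$ has a negative limit. Then

$$\sum_tE_{\omega t}=(\mathbf G\hat U_k^\top)_\omega\sum_tZ_{\omega tk}$$

is eventually negative. Since $\sum_n|\delta_n|^2<\infty$, the first identity shows that $\sum_tq_{\omega tk}$ is bounded below. Hence $\sum_tZ_{\omega tk}$ stays away from zero, contradicting $E_{\omega\cdot}\to0$.

The second identity excludes a negative limit of $(\hat H_k^\top\mathbf G)_t$ in the same way. All limiting slopes are therefore nonnegative. □

## 6. CONCLUSIONS

We have shown that the convergence guarantee of EM for IS-NMF depends on its schedule. For positive data and initial values, the normalized factors converge to a stationary point when the two factors of each component share an E-step. When the E-step is refreshed between them and $K\ge6$, they can fail to have any stationary limit point, on an open set of data and initial values.

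The counterexample is an existence result. Its matrices may be very large, its rotation is periodic in $\log n$, and we make no claim about how often it occurs with audio data. It remains open whether the refreshed schedule can fail for smaller $K$.
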